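# One hybrid controller renders every stabilizable and detectable linear system of bounded order ISS and iISS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies whether input-to-state stability (ISS) and integral input-to-state stability (iISS) can be enforced on a linear plant whose parameters are completely unknown. Given only the numbers of inputs and outputs and an upper bound on the order, we construct one finite-dimensional, time-invariant hybrid controller. It satisfies the usual regularity assumptions for hybrid systems. For every stabilizable and detectable plant of these dimensions, the closed loop is ISS and iISS under process and measurement disturbances. The estimates cover the full closed-loop state and all initial conditions, and they are taken with respect to a compact set whose controller component is independent of the plant. The comparison functions depend on the plant. The proof first establishes local and practical stability, and then shows that no unforced solution can remain between the two regimes. We also show that no controller given by a time-invariant differential equation with continuous right-hand side on a Euclidean space has this property, even for first-order plants.

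## 1 Introduction

Hybrid controllers combine continuous evolution with sampling, logic and resets. In the framework of [5], mild regularity assumptions guarantee that asymptotic stability of a compact set is uniform and robust. The effect of larger disturbances is described by *input-to-state stability* (ISS) [22, 3] and *integral input-to-state stability* (iISS) [23].

Liu and Russo [15] proved that a hybrid system is iISS if and only if it is $l$-locally iISS and $p$-practically iISS with $l>p$. They showed by example that, without a relation between $l$ and $p$, an orbit lying between the two regimes can destroy stability. They concluded by proposing that such characterizations be used to design adaptive controllers. The basic test for this proposal is a linear plant with unknown parameters.

For such plants, very little prior information is needed to obtain convergence [16, 17, 14]; see also [25]. Convergence, however, is much weaker than ISS or iISS of a compact set. For instance, the search variable of a universal controller never decreases, so the controller does not forget its initial state. Modifications that prevent drift under disturbances tend to create unforced solutions that do not converge; see [20] for a discussion of the high-gain case.

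Disturbance estimates are known in several more restricted settings:

- plants in a known finite or compact set [19, 6, 18, 21, 11];
- fully actuated plants with measured state [7, 4];
- scalar plants, using feedback with delays [10].

Input-output bounds for unbounded uncertainty sets are given in [2], and practical regulation without parameter bounds is obtained for structured plants in [9]. To our knowledge, it has not been shown that ISS, iISS, or even uniform global asymptotic stability of a compact set can be achieved by output feedback from an order bound alone.

In this work we show that all three can. Letting the control authority grow logarithmically at very small and very large amplitudes yields local and practical stability. The sizes of these two regimes depend on the plant, so the condition $l>p$ is not available. Between them the controller has bounded authority, although the plant may be arbitrarily close to losing stabilizability. We exclude orbits in this gap by two devices:

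1. a rule that selects a bounded feedback removing all marginal modes, and that remains correct in the limit of pole-zero cancellations;
2. a rule for correcting unstable modes, under which an approximate cancellation must become exact along every bounded unforced solution.

Several ingredients are borrowed. Probing in proportion to the state follows [12], and the sampling pattern is a variant of that in [13]. The use of arbitrarily small scales to accommodate infinitely many plants appears in [8].

Section 2 gives the setting and states the main result. Section 3 treats marginal modes, and Section 4 defines the controller. Section 5 studies the local regime, the practical regime and the gap. The main result is proven in Section 6 and discussed in Section 7.

## 2 Preliminaries

### 2.1 Notations

The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ and $\mathcal{KLL}$ are as in [15]. The distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$, and $\mathbb D$ is the open unit disc.

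A sequence $(s_t)_{t\ge0}$ is identified with the series $s(z)=\sum_t s_tz^t$. Thus $z$ is the delay, and unstable modes correspond to poles in $\mathbb D$.

For a polynomial, $\|\cdot\|$ is the Euclidean norm of its coefficients. If $a$ is scalar and the degrees are bounded, compactness of the unit spheres gives constants $c,C>0$ with
$$c\|a\|\|b\|\le\|ab\|\le C\|a\|\|b\|. \tag{1}$$

Let $a$ be monic and let $W$ be holomorphic near its roots. Then $W\bmod a$ denotes the polynomial of degree less than $\deg a$ that agrees with $W$ at these roots, with multiplicities. If the roots lie in a disc or annulus $U$ and $W$ is holomorphic near $\overline U$, Hermite's formula reads
$$(W\bmod a)(z)=\frac1{2\pi \mathrm i}\oint_{\partial U}\frac{W(s)}{a(s)}\,\frac{a(s)-a(z)}{s-z}\,\mathrm ds. \tag{2}$$

### 2.2 Plants and hybrid systems

We consider the plants
$$\dot x=Ax+Bv+u_1,\qquad y=Cx+u_2, \tag{3}$$
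and their discrete-time counterparts
$$x^+=Ax+Bv+u_1,\qquad y=Cx+u_2. \tag{4}$$
Here $v\in\mathbb R^m$ is the control, $y\in\mathbb R^r$ is the measurement, and $u=(u_1,u_2)$ is the disturbance.

The controller has a finite-dimensional state $\eta$ and measures only $y$. The closed loop, with state $X=(x,\eta)$, is a hybrid system
$$\dot X\in\mathcal F(X,u)\ \text{ on }\mathcal C,\qquad X^+\in\mathcal G(X,u)\ \text{ on }\mathcal D,$$
whose solutions are defined as in [3, 15]. For (4), the set $\mathcal C$ is empty.

The *Standing Assumptions* require that $\mathcal C$ and $\mathcal D$ be closed, that $\mathcal F$ and $\mathcal G$ be locally bounded with closed graphs and nonempty values, and that $\mathcal F$ have convex values.

### 2.3 Stability definitions and main result

Let $\|u\|^\gamma_{(t,j)}$ be the integral of $\gamma(|u|)$ during flows plus its sum over jumps, up to the hybrid time $(t,j)$. Let $\|u\|^\infty_{(t,j)}$ be the larger of the essential supremum of $|u|$ during flows and its maximum over jumps.

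**Definition 1.** The closed loop is *iISS* with respect to a compact set $\mathcal A$ if, for some $\beta\in\mathcal{KLL}$, $\chi\in\mathcal K_\infty$ and $\gamma\in\mathcal K$, all solutions satisfy
$$|X(t,j)|_{\mathcal A}\le\beta(|X(0,0)|_{\mathcal A},t,j)+\chi(\|u\|^\gamma_{(t,j)}).$$
It is *ISS* if this holds with $\|u\|^\infty_{(t,j)}$ in place of $\|u\|^\gamma_{(t,j)}$. It is *0-UGAS* if this holds for $u=0$.

**Theorem 1.** *Let $n,m,r\ge1$. There exist a finite-dimensional, time-invariant hybrid controller and a compact set $\mathcal A_c$, depending only on $(n,m,r)$, with the following property. For every stabilizable and detectable plant (3) of order at most $n$, the closed loop*

1. *satisfies the Standing Assumptions;*
2. *is ISS with respect to $\mathcal A=\{0\}\times\mathcal A_c$;*
3. *is iISS with respect to $\mathcal A$, with $\gamma(s)=s$.*

*The controller samples $y$ and updates a piecewise constant $v$ on a fixed periodic schedule, so solutions can be continued for all $t\ge0$. Statements 1)–3) also hold for the plants (4), with a discrete-time controller.*

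The functions $\beta$ and $\chi$ depend on the plant. The next result shows that the theorem fails for controllers described by continuous differential equations. As in the example of [15], the obstruction is an additional equilibrium.

**Proposition 1.** *Let $\dot\eta=g(\eta,y)$, $v=h(\eta,y)$, with $\eta\in\mathbb R^k$, $m=r=1$, and $g,h$ continuous. There is a stabilizable and detectable first-order plant (3) for which the closed loop is not 0-UGAS with respect to any compact subset of $\{x=0\}$.*

**Proof.** Suppose otherwise. The plant $\dot x=-x$, $y=0$ shows that $\dot\eta=g(\eta,0)$ has a globally asymptotically stable compact set. By the converse Lyapunov theorem [5, Chapter 7], there is a smooth proper $V\ge0$ with $\langle\nabla V,g(\cdot,0)\rangle<0$ outside this set.

The gradient of a coercive function with no critical points outside a compact set has degree one on large balls [1]. Hence $g(\cdot,0)$ has nonzero degree on such a ball, and $g(\eta^*,s)=0$ for some $\eta^*$ and some small $s>0$. For the plant $\dot x=-h(\eta^*,s)x/s+v$, $y=x$, the point $(s,\eta^*)$ is a closed-loop equilibrium. This is a contradiction. ∎

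Until the end of Section 5, we work with the plants (4).

## 3 Output feedback that removes marginal modes

Unobservable stable modes do not influence the controller. We therefore let $\mathcal P$ be the set of stabilizable and observable triples $P=(A,B,C)$ of order at most $n$, including order zero. Their transfer functions are $G(z)=zC(I-zA)^{-1}B$. We write $P_j\to P$ if $G_j\to G$ in measure on the unit circle. This is convergence in a pseudometric.

For a pair $K=(K_0,K_1)$ of $m\times r$ matrices, put $K(z)=K_0+K_1z$ and apply
$$v_t=K_0y_t+K_1y_{t-1}+e_t. \tag{5}$$
The resulting *inner loop* has state $\xi_t=(x_t,y_{t-1})$, input $e_t$ and output $Y_t=(y_t,y_{t-1})$. It is stabilizable and observable, and its order is at most $\nu:=n+r$.

Denote its state and output matrices by $A_K$ and $C_o$. With $\Phi(L,z):=\det(I-z(A+BLC))$, we have
$$d_K(z):=\det(I-zA_K)=\Phi(K(z),z)=d_0(z)\det(I-K(z)G(z)). \tag{6}$$

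For $z\ne0$, the polynomial $\Phi(\cdot,z)$ vanishes identically only if $1/z$ is an uncontrollable or unobservable eigenvalue of $A$. This is the characterization of centralized fixed modes [24]. Call such a $z$ *exceptional*. There are finitely many exceptional points, and none lies in $\overline{\mathbb D}$.

A generic $K$ leaves no eigenvalue on the unit circle. We need a choice for which this property also survives limits, including limits in which the order drops.

**Lemma 1.** *There exist a finite set $\mathcal Q$ of real gains and closed sets $\mathcal P_K\subset\mathcal P$, $K\in\mathcal Q$, that cover $\mathcal P$ and have the following property. If $P\in\mathcal P_K$, then $A_K$ has no eigenvalue of modulus one.*

**Proof.** For $P\in\mathcal P$, consider the polynomial $R^0(K)=\det(I-A_K\otimes A_K)$. For complex $K$, it vanishes exactly when
$$\Phi(K(z),z)=\Phi(K(1/z),1/z)=0\quad\text{for some }z\neq0. \tag{7}$$

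If $z\ne\pm1$, the map $K\mapsto(K(z),K(1/z))$ is a linear isomorphism. Hence, for all but finitely many $z$, the equations in (7) define a set of codimension at least two. For each remaining $z$ they define a set of codimension at least one, because one of $z$ and $1/z$ lies in $\overline{\mathbb D}$. The pairs $(z,K)$ satisfying (7) thus form a variety of dimension less than $2mr$. It follows that $R^0\not\equiv0$.

The Taylor coefficients of $d_K(z)$ at $z=1$ and at $z=-1$ are also polynomials in $K$. Let $R_P$ be the product of $R^0$ and of all those coefficients that are not identically zero, each factor being scaled to unit norm. Its degree is bounded by an integer $D$ independent of $P$.

Set $\mathcal Q=\{0,\dots,D\}^{2mr}$. No nonzero polynomial of degree at most $D$ vanishes on $\mathcal Q$. Define $\mathcal P_K$ as the closure in $\mathcal P$ of
$$\{P:\ |R_P(K)|=\max_{\mathcal Q}|R_P|\}. \tag{8}$$
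These sets cover $\mathcal P$.

Let $P_j\to P$, with $P_j$ in the set (8). Scale the polynomial $d^{(j)}_{K'}(z)$, in the variables $(K',z)$, to unit norm. Pass to a subsequence along which these polynomials converge, the factors of $R_{P_j}$ converge, and $G_j\to G$ almost everywhere. Then $R_{P_j}\to R\not\equiv0$, and (8) gives $R(K)\ne0$. By (6), the limit of the scaled polynomials is $c(z)d_{K'}(z)$ for some nonzero rational function $c$.

Suppose that $d_K(z_0)=0$ with $|z_0|=1$. We show that $R(K)=0$, which is a contradiction.

*Case $z_0=\pm1$.* The polynomial $K'\mapsto d_{K'}(z_0)$ is nonzero, so $c$ has no pole at $z_0$. The first nonzero Taylor coefficient of $c\,d_{K'}$ at $z_0$ is a nonzero multiple of $d_{K'}(z_0)$. For large $j$, the corresponding coefficient for $P_j$ is a factor of $R_{P_j}$. Hence $d_{K'}(z_0)$ divides $R(K')$, and $R(K)=0$.

*Case $z_0\ne\pm1$.* Since $K$ is real, (7) holds at $z_0$. Take $z$ near $z_0$ such that $c(z)$ and $c(1/z)$ are finite and nonzero. Apply Hurwitz's theorem separately in the independent variables $K(z)$ and $K(1/z)$. It gives a complex $K'$ satisfying (7) at $z$, with $K'\to K$ as $z\to z_0$. For fixed $z$, a second application gives $K'_j\to K'$ satisfying (7) at $z$ for $P_j$. Thus $R_{P_j}(K_j')=0$, so $R(K')=0$ and finally $R(K)=0$. ∎

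## 4 Construction of the controller

The controller applies (5) in *rounds* of fixed length. It stores a gain $K\in\mathcal Q$ and a real polynomial $\psi$ with $\deg\psi\le\nu$ and $\|\psi\|=1$. Set
$$T=2\nu+m(3\nu+1),\qquad N=T+\nu.$$
With time counted from the start of the round, it performs four operations.

1. **Listen.** Apply $e_t=0$ for $t<2\nu$, and set $\mu=|(Y_0,\dots,Y_{2\nu-1})|$.
2. **Probe.** For $2\nu\le t<T$, apply the coefficients of
$$e^-(z)=\mu\,\psi(z)\sum_{i=1}^m z^{2\nu+(i-1)(3\nu+1)}\mathbf e_i,$$
where $\mathbf e_i$ are the coordinate vectors. Record $Y^-=\sum_{t<T}Y_tz^t$.
3. **Decide.** If $\mu=0$, choose any new $K$ and $\psi$ and set $e^+=0$. If $\mu>0$, fit a model and update $\psi$ (Section 4.1). Then either switch the gain and set $e^+=0$, or keep the gain (Section 4.2) and choose a correction $e^+$ (Section 4.3).
4. **Correct.** Apply the polynomial $e^+$, of degree less than $\nu$, during the last $\nu$ steps.

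Whenever several choices are allowed, all of them are included in the jump map.

In the estimates below, $P\in\mathcal P$ is fixed and $\varepsilon$ bounds $|u_t|$. The constants implicit in $O(\cdot)$ depend only on $P$ and the dimensions.

### 4.1 The model

Write $d=d_K$. Without disturbances, the inner loop started at $\xi$ has output $(f_\xi+qe)/d$. Here $f_\xi$ is a vector polynomial of degree less than $\nu$, linear in $\xi$, and $q$ is a matrix polynomial of degree at most $\nu$. Put $H=q/d$.

For a real scalar polynomial $\hat d$ and a real matrix polynomial $\hat q$, both of degree at most $\nu$, write
$$\hat d\,Y^--\hat q\,e^-=s_0+s_1-z^T\hat f. \tag{9}$$
The term $s_0$ contains the powers below $\nu$, and $s_1$ contains those from $\nu$ to $T-1$.

A *model* is any pair $(\hat d,\hat q)$ that minimizes $\|s_1\|$ subject to $\|\hat d\|=1$, together with the resulting $\hat f$. The product $\hat qe^-$ contains only powers from $2\nu$ to $T-1$, and by (1) its norm is at least a constant times $\mu\|\hat q\|$. Hence minimizers exist. On $\{\mu>0\}$ they are locally bounded and have a closed graph.

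The controller stores $\hat d$ as the next $\psi$. The model may contain spurious common factors, and we make no attempt to remove them.

**Lemma 2.** *Let $\mu>0$, let $\xi'$ be the state at time $T$, and let $f=f_{\xi'}$. Every model satisfies*
$$\hat dq-d\hat q=O(\varepsilon/\mu),\qquad \hat df-d\hat f=O(\varepsilon). \tag{10}$$
*Moreover, let $h$ be a vector polynomial of degree at most $l\le\nu$. The input $\hat dh$ takes the undisturbed inner loop from zero to a state of size $O(\|h\|\varepsilon/\mu)$ at time $\nu+l+1$.*

**Proof.** The data satisfy $dY^--qe^-=f_\xi-z^Tf+O(\varepsilon)$. Comparison with the pair $(d,q)/\|d\|$ therefore gives $s_1=O(\varepsilon)$. Multiply this identity by $\hat d$, multiply (9) by $d$, and subtract:
$$(d\hat q-\hat dq)e^-=(\hat df_\xi-ds_0)-z^T(\hat df-d\hat f)+O(\varepsilon).$$

The three displayed terms contain powers in the disjoint ranges $[2\nu,T)$, $[0,2\nu)$ and $[T,\infty)$, respectively. Each of them is thus $O(\varepsilon)$. On the left, the contributions of the $m$ probes do not overlap, so (1) yields (10).

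By (10), the output caused by $\hat dh$ is $\hat qh+O(\varepsilon/\mu)h/d$. Both $\hat dh$ and $\hat qh$ have degree at most $\nu+l$. From time $\nu+l+1$ on, the input is therefore zero and the next $\nu$ outputs are $O(\|h\|\varepsilon/\mu)$. Observability gives the last claim. ∎

In particular, if $\varepsilon=0$ and the gain is kept, the probes of the next round have no lasting effect on the state.

### 4.2 The switching rule

For $\mu>0$, the *record* of a round is $\mathsf D=(K,\psi,Y^-/\mu)$, with the values of $K$ and $\psi$ used during probing. A record is *exact* if it is produced without disturbances. Define three sets, which depend only on $(n,m,r)$:

- $\mathcal R_{K'}$ consists of all exact records of plants in $\mathcal P_{K'}$, whatever gain is in use;
- $\mathcal R^+$ consists of all exact records with gain $K$ of plants in $\mathcal P_K$, for $K\in\mathcal Q$;
- $\mathcal R^0$ consists of all exact records, of any plant in $\mathcal P$, whose initial state lies in the centre subspace of $A_K$. This is the spectral subspace of the eigenvalues of modulus one.

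The controller may keep the gain if $|\mathsf D|_{\mathcal R^+}\le|\mathsf D|_{\mathcal R^0}$, and it may switch if $|\mathsf D|_{\mathcal R^+}\ge|\mathsf D|_{\mathcal R^0}$. When switching, it chooses any $K'\in\mathcal Q$ that minimizes $|\mathsf D|_{\mathcal R_{K'}}$. The distance to the empty set is infinite.

**Lemma 3.** *For each $P\in\mathcal P$ there is $\theta_P>0$ such that the following hold for every record within $\theta_P$ of an exact record of $P$ with the same gain $K$.*

*a) If $P\in\mathcal P_K$, the gain is kept.*

*b) If a switch occurs, the new gain $K'$ satisfies $P\in\mathcal P_{K'}$.*

*c) If the exact record starts in the centre subspace of $A_K$, a switch occurs.*

**Proof.** Let $\mathsf D$ be an exact record of $P$, with gain $K$ and initial state $\xi\neq0$. We first prove two implications.

*If $\mathsf D\in\overline{\mathcal R_{K'}}$, then $P\in\mathcal P_{K'}$.* Take exact records of plants $P_j\in\mathcal P_{K'}$ converging to $\mathsf D$. For large $j$, their gain is $K$. Scale their loop polynomials $(d^{(j)},q^{(j)})$ so that $\|d^{(j)}\|=1$. These are models with $s_1=0$, so a subsequence converges to a model $(\hat d,\hat q)$ of $\mathsf D$. By (10), $\hat q/\hat d=H$. Hence $H_j\to H$ outside a finite set.

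The first $r$ rows $H^y$ of $H$ determine $G=H^y(I+KH^y)^{-1}$, where the inverted matrix equals $I$ at $z=0$. Thus $G_j\to G$ outside a finite set. Since $\mathcal P_{K'}$ is closed, it contains $P$.

*If $\mathsf D\in\overline{\mathcal R^0}$, then $A_K$ has an eigenvalue of modulus one.* Each record in $\mathcal R^0$ satisfies $\sum_ic_iY_{t+i}=0$ for $0\le t<\nu$, where $c$ is a monic polynomial of degree at most $\nu$ with all roots on the unit circle. These polynomials form a compact set, so $\mathsf D$ satisfies such a relation too. Observability gives $c(A_K)\xi=0$, which proves the implication.

Together with Lemma 1, these implications give:

- $|\mathsf D|_{\mathcal R^+}=0<|\mathsf D|_{\mathcal R^0}$ if $P\in\mathcal P_K$;
- $|\mathsf D|_{\mathcal R_{K'}}=0$ if and only if $P\in\mathcal P_{K'}$, and such a $K'$ exists;
- $|\mathsf D|_{\mathcal R^0}=0<|\mathsf D|_{\mathcal R^+}$ if $\xi$ lies in the centre subspace.

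Exact records of $P$ depend continuously on $(K,\psi,\xi/|\xi|)$, which in each case ranges over a compact set. The positive distances above therefore have a common lower bound $3\theta_P>0$, and the claims follow. ∎

### 4.3 The correction

For $\mu>0$, define
$$\kappa=4+|\ln\mu|,\qquad \delta=1/\kappa,\qquad g=\frac{\delta}{2\nu+2}.$$
A *splitting* of $\hat d$ consists of a radius $\varrho\in[1-2\delta,1-\delta]$ and a real factorization $\hat d=b\,a_1\cdots a_J$, with $J\ge0$ and each $a_j$ monic and nonconstant, such that:

- **(S1)** the roots of every $a_j$ have modulus at most $\varrho-g$, and those of $b$ have modulus at least $\varrho+g$;
- **(S2)** moduli of roots of the same $a_j$ differ by at most $g/2$, and moduli of roots of different $a_j$ differ by at least $g/(2\nu)$.

A splitting always exists. Divide $[1-2\delta,1-\delta]$ into $\nu+1$ equal intervals. One of them has no root modulus in its interior, and we take $\varrho$ to be its midpoint. Then sort the smaller moduli and cut the list at every gap of length at least $g/(2\nu)$.

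Put $b_j=\hat d/a_j$. Let $U_j$ be the annulus, or disc, obtained by enlarging the range of root moduli of $a_j$ by $g/(4\nu)$ on each side. It lies in $\{|z|<\varrho\}$ and contains no root of $b_j$.

**Lemma 4.** *There is $c_0\ge1$, depending only on $\nu$, such that every splitting has the following properties.*

*a) $\|b_j\|\le c_0$. On $\partial U_j$, each of $|\hat d|$, $|a_j|$ and $|b_j|$ is at least $\kappa^{-\nu}/c_0$. The same lower bound holds for $|\hat d|$ on $|z|=\varrho$.*

*b) If $W$ is holomorphic near $\overline{U_j}$, then $\|W\bmod a_j\|\le c_0\kappa^\nu\max_{\partial U_j}|W|$.*

*c) If $E$ is a power series with coefficients in $\mathbb R^m$ of norm at most $s$, there is a real polynomial $h$ with $\deg h<\deg a_j$ such that $b_jh\equiv E\pmod{a_j}$ and $\|h\|\le c_0^2\kappa^{2\nu+1}s$.*

**Proof.** We have $1\le\|a_j\|\le2^\nu$, so (1) bounds $\|b_j\|$ from above and below. For any scalar polynomial $w$ of degree at most $\nu$ with roots $\zeta_i$, (1) gives
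$$|w(z)|\ge c\|w\|\prod_i\frac{|z-\zeta_i|}{1+|\zeta_i|}.$$
The curves in a) lie in $\mathbb D$, at distance at least $g/(4\nu)$ from all roots of $\hat d$. This proves a), and b) then follows from (2).

For c), take $h=(E/b_j)\bmod a_j$ and use the bound $|E(z)|\le\kappa s$ for $|z|\le1-\delta$. ∎

The correction has the form
$$e^+=\sum_{j=1}^J b_jh_j,\qquad \deg h_j<\deg a_j,\qquad\|h_j\|\le F. \tag{11}$$
Hence $\|e^+\|\le c_1F$ for a constant $c_1$ depending only on $\nu$. Put
$$\Lambda=2\max\{c_1c_0^2,\sqrt{m\nu}\}\,\kappa^{2\nu+1},\qquad \rho_j(h)=(\hat f+\hat qb_jh)\bmod a_j .$$
The residual $\rho_j(h_j)$ vanishes exactly when the predicted output $(\hat f+\hat qe^+)/\hat d$ has no pole at a root of $a_j$.

The controller chooses any splitting, any $F\in[\Lambda\mu,\Lambda^{2m\nu+1}\mu]$, and any real $h_j$ as in (11) such that
$$\|\rho_j(h_j)\|\le2\min_{\|h\|\le\Lambda F}\|\rho_j(h)\|,\qquad j=1,\dots,J, \tag{12}$$
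where $h$ ranges over real polynomials of degree less than $\deg a_j$.

Thus a budget $\Lambda$ times larger could improve each residual by at most a factor of two. In particular, if exact cancellation is possible with the larger budget, the chosen correction is already exact.

**Lemma 5.** *Such a choice always exists. The map from $(K,\psi,Y^-)$ to the new $(K,\psi,e^+)$ has nonempty values, is locally bounded, and has a closed graph.*

**Proof.** In singular value coordinates for the linear part of $\rho_j$,
$$\|\rho_j(h)\|^2=s_j^2+\sum_i\sigma_{ji}^2(x_{ji}+h^{(i)})^2,\qquad\sigma_{ji}>0.$$
There are at most $m\nu$ numbers $x_{ji}$ in total. Put
$$\tau_l=\frac{\Lambda\mu}{\sqrt{m\nu}}\,(2\Lambda\sqrt{m\nu})^l.$$
For some $l\in\{0,\dots,m\nu\}$, no $|x_{ji}|$ lies in $(\tau_l,\tau_{l+1}]$. Take $F=\sqrt{m\nu}\,\tau_l$, which is in the prescribed interval.

Set $h_j^{(i)}=-x_{ji}$ if $|x_{ji}|\le\tau_l$, and set all other coordinates to zero. Then $\|h_j\|\le F$. Every uncancelled $x_{ji}$ satisfies $|x_{ji}|>2\Lambda F$. Hence $|x_{ji}+h^{(i)}|\ge|x_{ji}|/2$ whenever $\|h\|\le\Lambda F$, which gives (12).

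To prove closedness on $\{\mu>0\}$, take a convergent sequence of data and corresponding decisions. Along a subsequence, the switching decision, $J$ and the degrees of the $a_j$ are constant. Along a further subsequence, the models, the splittings, $F$ and the $h_j$ converge. The switching inequalities, (S1), (S2), (11) and (12) all pass to the limit.

Finally, $\|e^+\|\le c_1\Lambda^{2m\nu+1}\mu$. This bound is continuous for $\mu>0$ and tends to zero as $\mu\to0$. Since every new $(K,\psi)$ is allowed at $\mu=0$, the graph is closed there too. ∎

## 5 Local stability, practical stability and the gap

From now on, $\xi_k$ denotes the state of the inner loop at the start of round $k$, and $\mu_k$ the value of $\mu$ in that round. By observability,
$$\mu_k=O(|\xi_k|+\varepsilon),\qquad|\xi_k|=O(\mu_k+\varepsilon).$$
If $\varepsilon=0$ and $\xi_k=0$, the state remains zero. Let $\Pi$ be the spectral projection of $A_K$ associated with the eigenvalues of modulus greater than one.

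### 5.1 Very small and very large states

We first show that, for large $\kappa$, the correction removes the unstable component and leaves the other components essentially unchanged. We write $O^*(\varepsilon)$ for $O(\kappa^M\varepsilon)$, where the exponent $M$ depends only on the dimensions.

**Lemma 6.** *There is $\kappa_P$ such that every round with $\kappa\ge\kappa_P$, $\varepsilon\le\mu$ and no switch ends at the state*
$$A_K^\nu(I-\Pi)\xi'+O^*(\varepsilon),$$
*where $\xi'$ is the state at time $T$.*

**Proof.** Write $d=d_ud_o$, where $d_u$ is monic and collects the roots in $\mathbb D$. Let $w$ be the state reached from zero in $\nu$ undisturbed steps under $e^+$, and put $\xi^+=A_K^\nu\xi'+w$. The round ends at $\xi^++O(\varepsilon)$.

*Step 1: the residuals are small.* The unstable part of the inner loop is controllable. Hence there is a polynomial $e^*$ of degree less than $\nu$, with $\|e^*\|=O(\mu)$, such that $f+qe^*=d_us$ for some polynomial $s$. By (10),
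$$d_u\big[d_o(\hat f+\hat qe^*)-\hat ds\big]=O(\varepsilon).$$
By (1), the bracket is $O(\varepsilon)$. Since $d_o$ has no root in $\mathbb D$, we have $1/d_o=O(\kappa^\nu)$ on $|z|\le1-\delta$. Lemma 4b) therefore gives
$$(\hat f+\hat qe^*)\bmod a_j=O^*(\varepsilon).$$
By Lemma 4c), $e^*\equiv b_jh\pmod{a_j}$ for some $h=O(\Lambda\mu)$. For large $\kappa$, we have $\|h\|\le\Lambda^2\mu\le\Lambda F$. Now (12) yields $\rho_j(h_j)=O^*(\varepsilon)$.

*Step 2: $\Pi\xi^+=O^*(\varepsilon)$.* For large $\kappa$, the circle $|z|=\varrho$ encloses all roots of $d_u$, and $1/d=O(\kappa^\nu)$ on it. The ratio $\|e^+\|/\mu$ is bounded by a constant times a power of $\kappa$. For $0\le l<\nu$, (10) and Lemma 4a) thus give
$$\begin{aligned}\oint_{|z|=\varrho}z^l\frac{f+qe^+}{d}\,\mathrm dz&=\oint_{|z|=\varrho}z^l\frac{\hat f+\hat qe^+}{\hat d}\,\mathrm dz+O^*(\varepsilon)\\&=\sum_j\oint_{\partial U_j}z^l\frac{\rho_j(h_j)}{\hat d}\,\mathrm dz+O^*(\varepsilon)=O^*(\varepsilon).\end{aligned}$$

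The function $(f+qe^+)/d$ is a polynomial plus $z^\nu C_o(I-zA_K)^{-1}\xi^+$. The first integral therefore equals $-2\pi\mathrm i\,C_oA_K^{-\nu-l-1}\Pi\xi^+$, with the inverse taken on the range of $\Pi$. Observability proves the claim.

*Step 3: $(I-\Pi)w=O^*(\varepsilon)$.* This is trivial if $J=0$. Otherwise let $a=a_1\cdots a_J$, with roots $\zeta_i$. By (11), $ae^+=\hat d\tilde h$, where $\deg\tilde h<\deg a$ and $\tilde h=O(F)$.

At time $\nu+\deg a$, the input $ae^+$ produces from zero the state $\prod_i(I-\zeta_iA_K)w$. By Lemma 2, this state is $O^*(\varepsilon)$. On $\ker\Pi$, the spectrum of $A_K$ lies in $\overline{\mathbb D}$, while $|\zeta_i|\le1-\delta$. By Cramer's rule, the product has an inverse on $\ker\Pi$ whose norm is at most a constant times a power of $\kappa$. This proves the claim.

Steps 2 and 3 give the lemma. ∎

The next lemma provides the local and the practical regimes.

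**Lemma 7.** *Fix $P$ and $\varepsilon\ge0$. There exist $R$, $C$ and $k^*$ such that every solution with $|\xi_0|\ge R$ satisfies, for some $k\le k^*$,*
$$|\xi_k|\le\tfrac12|\xi_0|,\qquad\max_{i\le k}|\xi_i|\le C|\xi_0|. \tag{13}$$
*If $\varepsilon=0$, the same holds when $0<|\xi_0|\le1/R$.*

**Proof.** As $|\xi_k|\to\infty$, or as $|\xi_k|\to0$ with $\varepsilon=0$, we have $\kappa\to\infty$ and $O^*(\varepsilon)=o(|\xi_k|)$. Moreover, the record is within $O(\varepsilon/|\xi_k|)$ of the exact record with the same initial state.

At sufficiently extreme amplitudes, Lemmas 3 and 6 therefore apply, and $|\xi_{k+1}|=O(|\xi_k|)$ whether or not a switch occurs. It suffices to prove the first inequality in (13). The second follows by taking the first such $k$ and enlarging $R$.

Suppose that the first inequality fails for all choices of $R$ and $k^*$. Then there are solutions $\xi^{(j)}$, with $|\xi^{(j)}_0|$ tending to $\infty$ or to $0$ respectively, such that $|\xi_k^{(j)}|>|\xi_0^{(j)}|/2$ for $k\le j$. By a diagonal argument we may assume that, for every $k$,
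$$\xi_k^{(j)}/|\xi_0^{(j)}|\to\bar\xi_k,\qquad|\bar\xi_k|\ge\tfrac12,$$
and that the gain and the switching decision in round $k$ are eventually independent of $j$.

By Lemma 3a) and b), at most one of these limiting decisions is a switch. Hence, for all large $k$, the same gain $K$ is kept in rounds $k-1$ and $k$. By Lemma 2, the probes in round $k$ then change the state by $O(\varepsilon\mu_k/\mu_{k-1})=O(\varepsilon)$. Lemma 6 gives
$$\bar\xi_{k+1}=A_K^N(I-\Pi)\bar\xi_k .$$

The stable component of $\bar\xi_k$ tends to zero, while $|\bar\xi_k|\ge1/2$. Thus $\bar\xi_k/|\bar\xi_k|$ approaches the centre subspace. For $k$ large and then $j$ large, Lemma 3c) forces a switch in round $k$. This is a contradiction. ∎

### 5.2 Convergence in the gap

Lemma 7 says nothing about $1/R<|\xi|<R$, and $R$ depends on the plant. In this range the controller may be unable to cancel all unstable modes, and partial corrections could in principle sustain an oscillation.

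The following argument rules this out. If the solution stays bounded, all future corrections together achieve an exact cancellation. Near the largest correction, (12) then forces a single correction to achieve it.

**Lemma 8.** *If $\varepsilon=0$, then $\xi_k\to0$ along every solution.*

**Proof.** By Lemma 7 and local boundedness of the round map, the solution is bounded. So are its outputs, its inputs and the budgets $F_k$.

We may assume $\xi_k\ne0$ for all $k$. By Lemma 3, at most one switch occurs. After discarding finitely many rounds, the gain $K$ is always kept, and each $\psi$ comes from a model for this gain. By (10), every model satisfies
$$\hat q/\hat d=H,\qquad\hat f/\hat d=f/d. \tag{14}$$
Consequently $He^-$ is a polynomial in every round, and
$$He^+=\sum_j\hat qh_j/a_j. \tag{15}$$

*Step 1: classes of unstable modes.* Let $Z$ be the set of roots of $d$ in $\mathbb D$. The unstable modes are controllable and observable, so each point of $Z$ is a pole of $H$. By (14), it is a root of every $\hat d$.

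Say that a round *treats* $\zeta\in Z$ if $\zeta$ is a root of one of its factors $a_j$. Call two points of $Z$ *equivalent* if they are treated in exactly the same rounds.

We claim that no factor $a_j$ has two inequivalent points of $Z$ among its roots. Suppose that round $k$ treats both $\zeta$ and $\zeta'$, while round $k'$ treats $\zeta$ but not $\zeta'$. By (S1),
$$1-2\delta_{k'}\le|\zeta'|\le1-\delta_k.$$
Hence $g_k\le2g_{k'}\le|\zeta'|-|\zeta|$. By (S2), the two points belong to different factors in round $k$, which proves the claim.

*Step 2: every class is eventually cancelled.* Fix an equivalence class $L$, and count time from the decision instant of some round $k$. Split the entire future input as $E+E'$. The series $E$ contains the corrections of the rounds that treat $L$. The series $E'$ contains all other corrections and all probes. Both have bounded coefficients.

The future output $(f+qE+qE')/d$ also has bounded coefficients, so it is holomorphic in $\mathbb D$. By (15) and the remark preceding it, each summand of $HE'$ is holomorphic on $L$. The series for $qE'$ converges locally uniformly in $\mathbb D$, so it retains the required zeros. Thus $HE'$ is holomorphic on $L$, and so is
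$$\frac{f+qE}{d}=\frac{\hat f+\hat qE}{\hat d}. \tag{16}$$

If $L$ is never treated, then $E=0$, and $f/d$ has no pole in $L$ in any round.

Otherwise, let $\bar F$ be the supremum of the budgets of the rounds that treat $L$. Choose $k$ to be such a round with $F_k\ge\bar F/2$. The coefficients of $E$ are then bounded by $2c_1F_k$.

Let $a_j$ be a factor in round $k$ with a root in $L$. By Step 1, each of its roots either lies in $L$ or is not a root of $d$. Hence (16) is holomorphic at all roots of $a_j$, and $\hat f+\hat qE\equiv0\pmod{a_j}$. Lemma 4c) gives $h$ such that
$$\rho_j(h)=0,\qquad\|h\|\le2c_1c_0^2\kappa_k^{2\nu+1}F_k\le\Lambda_kF_k.$$
By (12), $\rho_j(h_j)=0$. The free response after this correction therefore has no pole in $L$.

This property persists. Probes create no poles, and by (15) the corrections that do not treat $L$ create none in $L$. In a later round that treats $L$, Step 1 and (14) give $\rho_j(0)=0$ for each factor with a root in $L$. Then (12) again gives $\rho_j(h_j)=0$.

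*Step 3: conclusion.* There are finitely many classes. Hence, in all sufficiently late rounds, $f/d$ has no pole in $\mathbb D$, and by observability the state has no unstable component.

In these rounds, $\rho_j(0)=0$ for every $j$, and thus $\rho_j(h_j)=0$. Since $a_j$ and $b_j$ are coprime, $a_j$ divides $\hat qh_j$. By (15), $He^+$ is a polynomial of degree less than $\nu$. Neither the probes nor the correction then affect the state at the end of the round, so
$$\xi_{k+1}=A_K^N\xi_k,\qquad\Pi\xi_k=0.$$

If $\xi_k\not\to0$, then $\xi_k/|\xi_k|$ approaches the centre subspace along a subsequence. Lemma 3c) forces a switch, which is a contradiction. ∎

## 6 Proof for the main result

**Proof of Theorem 1 for the plants (4).** The controller state consists of a step counter, $K$, $\psi$, and real registers holding $y_{t-1}$, $Y^-$ and $e^+$. Let $\mathcal A_c$ be the set on which these registers vanish. It is compact. Each step is continuous apart from the decision, so Lemma 5 gives the Standing Assumptions.

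First let $P\in\mathcal P$. Denote by $\Omega(s,\varepsilon,k)$ the supremum of $|\xi_{k'}|$ over $k'\ge k$ and over all solutions with $|\xi_0|\le s$ and $|u_t|\le\varepsilon$. Iterating Lemma 7 shows that $\Omega$ is finite and that
$$\Omega_\infty(\varepsilon):=\sup_s\lim_{k\to\infty}\Omega(s,\varepsilon,k)<\infty.$$
We claim that
$$\Omega(s,s,0)\to0\quad\text{and}\quad\Omega_\infty(s)\to0\qquad\text{as }s\to0. \tag{17}$$

Fix $\sigma>0$ and $s_1>\max\{\sigma,\Omega_\infty(1)\}$. The local part of Lemma 7 gives Lyapunov stability of the unforced round map. In particular, there is $\sigma'\in(0,\sigma)$ such that unforced solutions with $|\xi_0|\le\sigma'$ satisfy $|\xi_k|\le\sigma/2$ for all $k$.

The round map is locally bounded with a closed graph, and $(K,\psi)$ ranges over a compact set. Hence every sequence of solutions with bounded initial states and vanishing disturbances has a subsequence that converges pointwise to an unforced solution.

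This compactness, Lemma 8 and Lyapunov stability give $k_0\ge1$ such that all unforced solutions with $|\xi_0|\le s_1$ satisfy $|\xi_{k_0}|\le\sigma'/2$. The same compactness gives $\varepsilon_0\in(0,1]$ such that, for disturbances bounded by $\varepsilon_0$,
$$|\xi_0|\le s_1\ \Rightarrow\ |\xi_{k_0}|\le\sigma',\qquad|\xi_0|\le\sigma'\ \Rightarrow\ \max_{k\le k_0}|\xi_k|\le\sigma.$$
Iteration yields $\Omega(\sigma',\varepsilon_0,0)\le\sigma$ and $\Omega_\infty(\varepsilon_0)\le\sigma$. This proves (17).

By (17), there is $\chi_0\in\mathcal K_\infty$ with $\chi_0(\varepsilon)\ge\Omega(\varepsilon,\varepsilon,0)+\Omega_\infty(2\varepsilon)$. Put
$$\beta_0(s,k)=\sup_{\varepsilon\ge0}\max\{\Omega(s,\varepsilon,k)-\chi_0(\varepsilon),0\}.$$
Only $\varepsilon\le s$ contributes, so $\beta_0(s,k)\le\Omega(s,s,0)$.

To see that $\beta_0(s,k)\to0$ as $k\to\infty$, cover $[0,s]$ by $[0,\varepsilon_0]$ and finitely many intervals $[\varepsilon',2\varepsilon']$. In the limit, the first interval contributes at most $\sigma$ and the others contribute zero. Hence $\beta_0$ is majorized by some $\beta_1\in\mathcal{KL}$, and
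$$|\xi_k|\le\beta_1(|\xi_0|,k)+\chi_0(\varepsilon). \tag{18}$$

The bound $\|e^+\|\le c_1\Lambda^{2m\nu+1}\mu$ shows that all signals generated in round $k$ are bounded by a $\mathcal K_\infty$ function of $|\xi_k|+\varepsilon$. Every register is overwritten in each round. From an arbitrary controller state, a full round has been completed after at most $2N$ steps. Until then, $|X|_{\mathcal A}$ is bounded by a $\mathcal K_\infty$ function of $|X_0|_{\mathcal A}+\varepsilon$. Thus (18) gives, for some $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$,
$$|X_t|_{\mathcal A}\le\beta(|X_0|_{\mathcal A},t)+\chi\Big(\max_{i<t}|u_i|\Big). \tag{19}$$

For a detectable plant, apply (19) to its observable quotient. The remaining coordinates form a stable linear system driven by that quotient, by $v$ and by $u$. Hence an estimate of the form (19) holds for the full state.

This is ISS. Since $\max_{i<t}|u_i|\le\sum_{i<t}|u_i|$, it also gives iISS with $\gamma(s)=s$. ∎

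**Proof of Theorem 1 for the plants (3).** Fix an irrational $\theta\in(0,1/n)$. In each period $[k,k+1)$, hold $v$ constant between the instants
$$k,\ k+\theta,\ \dots,\ k+n\theta,\ k+1,$$
and collect the samples $S_k=(y(k+i\theta))_{0\le i<n}$.

This defines a plant of the form (4), with state $(x(k),S_{k-1})$ and output $S_{k-1}$. It has order at most $n+nr$, with $(n+1)m$ inputs and $nr$ outputs. We check that it is detectable and stabilizable.

Let $|\lambda|\ge1$. Since the exponential has nonzero derivative,
$$\ker(e^A-\lambda I)=\bigoplus_{e^s=\lambda}\ker(A-sI),$$
and the same holds for left kernels. At most $n$ values of $s$ occur, all with $\operatorname{Re}s\ge0$. They differ by integer multiples of $2\pi\mathrm i$, so the numbers $e^{s\theta}$ are distinct.

An unobservable eigenvector for $\lambda$ has the form $(\sum_sx_s,0)$, with $Ax_s=sx_s$ and $\sum_se^{si\theta}Cx_s=0$ for $0\le i<n$. The Vandermonde matrix has full column rank, so $Cx_s=0$ for each $s$. Detectability of $(A,C)$ gives $x_s=0$.

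An uncontrollable left eigenvector for $\lambda$ has the form $(\sum_s\varphi_s,0)$, with $\varphi_sA=s\varphi_s$ and
$$\sum_s\varphi_sB\int_Ie^{-st}\,\mathrm dt=0$$
for every hold interval $I\subset[0,1]$. The first $n$ intervals and the Vandermonde argument give $\varphi_sB\int_0^\theta e^{-st}\,\mathrm dt=0$ for each $s$.

This integral vanishes only if $s\theta\in2\pi\mathrm i\,\mathbb Z\setminus\{0\}$, which happens for at most one $s$. For that $s$, the integral over the last interval equals $(1-e^{-s})/s$, which is nonzero because $\theta$ is irrational. Hence $\varphi_sB=0$ for all $s$, and stabilizability of $(A,B)$ gives $\varphi_s=0$.

Now apply the discrete-time controller for these dimensions. Add a timer, an interval index, and registers for the samples and the held inputs. On $\mathcal A_c$, the new registers vanish, while the timer and the index range over their compact domain. The flow map is continuous, the flow and jump sets are closed, and the jump map inherits the properties in Lemma 5. Thus the Standing Assumptions hold.

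In each period, the disturbance of the sampled plant is bounded by a constant times the integral of $|u|$ plus its sum over the $n+1$ jumps. By causality, we may set $u=0$ after $(t,j)$. This quantity is then at most $\|u\|^\gamma_{(t,j)}$ with $\gamma(s)=s$, and also at most $(n+2)\|u\|^\infty_{(t,j)}$.

Within a period, including an initial incomplete one, the state is bounded linearly by its value at the start, the held inputs and the disturbance. Finally, $t+j$ is bounded by an affine function of the number of periods. Therefore (19) yields both ISS and iISS. ∎

## 7 Discussion and Conclusion

We have shown that an order bound is enough prior information to make an unknown stabilizable and detectable linear plant ISS and iISS by output feedback. The proof follows the separation into local and practical stability proposed in [15]. In place of an overlap between the two regimes, it uses Lemma 8, which excludes non-convergent unforced solutions between them.

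Two consequences follow from the form of the result. First, the estimates hold from every controller state. If the plant changes abruptly to another plant in the class, the estimate for the new plant applies from that instant, without reinitialization.

Second, although Lemma 8 relies on exact cancellations, the closed loop satisfies the Standing Assumptions. By [5, Chapter 7], its unforced stability therefore persists, in the semiglobal practical sense, under sufficiently small perturbations of its data. These include errors in the arithmetic of the controller.

The construction is an existence proof. We have not estimated $\beta$ and $\chi$, and we have not given an efficient way to evaluate the distances in the switching rule. The order bound is used throughout, since it fixes the length of a round and makes the polynomial estimates uniform. Whether Theorem 1 remains true without it is left open.
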